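# Iterate and Settle: Sharp Bounds on Prediction Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining a model changes its predictions even when nothing has been improved. Cormier, Milani Fard, Canini and Gupta bounded this churn for independently trained models. They also proposed a Markov chain of stabilized retrainings, but left the dependence between its steps out of their analysis. We give optimal versions of their bounds and then analyze the dependent chain. For any $\beta$-stable algorithm, smooth churn is dominated in the increasing convex order by the scaled distance between two binomial variables, and this law can be attained. For kernel ridge regression we find the optimal order in all parameters and the optimal leading constant. For the chain with parameters $\alpha$ and $\epsilon$, worst-case long-run smooth churn vanishes with growing sample size exactly when $\alpha+\epsilon\le1$. On the boundary of this region, stabilization reduces worst-case squared churn by a factor of order $1-\alpha$, and no more.

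## 1 The Cost of Version $t+1$

A deployed model is usually retrained many times, and every changed prediction has a cost for those who use or evaluate it. Cormier et al. [1] called these changes *churn*. They proved three theorems on churn between models trained on independent samples. Their remedy for churn, however, trains each model on labels produced by the previous one, so consecutive models are dependent. This leaves two questions: how large can churn be, and does the remedy provably reduce it?

Several lines of work bear on the first question. For uniformly stable algorithms [2], the Efron–Stein inequality [3] and Glasser's inequality for the mean difference [4] already lower the constant $\sqrt\pi$ of [1, Theorem 1] to $1/\sqrt3$. Bentkus [5] and Pinelis [6] compare functions with bounded differences to Gaussians, through tails and high moments. Neither route gives the extremal law of churn. Kernel ridge regression has well-known leave-one-out risk bounds [7, 8]. Stability for smooth losses [9, Corollary 13.7], combined with a convexity argument like that of Eaton et al. [10], already improves the $\lambda^{-2}$ of [1, Theorem 3] to $\lambda^{-1}$ when $m\lambda$ is large. Our contribution there is the sharp constant and the matching bounds in every regime.

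Less is known about the second question. Jiang et al. [11] analyze one distillation step from a fixed model. Mobahi et al. [12] study linear self-distillation on a fixed sample, and Perdomo et al. [13] prove convergence of retraining when the feedback is a contraction. The relabeling rule of [1] is nonlinear and in general discontinuous, and we know of no earlier churn bound for its chain.

Our contributions are (I) the extremal law of churn for stable algorithms, (II) an optimal churn bound for kernel ridge regression, (III) a churn bound for the chain that assumes neither independent models nor stationarity, and (IV) examples showing that the condition $\alpha+\epsilon\le1$ and the rate in (III) are sharp.

### 1.1 Churn

We use the definitions of [1]. Examples $z=(x,y)$ come from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, and all functions are assumed measurable. The churn of real-valued models $f,g$ is $C(f,g)=\Pr\{f(X)g(X)<0\}$. For $\gamma>0$, let $\ell_\gamma(v,y)=\min\{1,(1-vy/\gamma)_+\}$. The *smooth churn* and *squared churn* are
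$$C_\gamma(f,g)=\mathbb E\,|\ell_\gamma(f(X),Y)-\ell_\gamma(g(X),Y)|,\qquad Q_\gamma(f,g)=\mathbb E\,(\ell_\gamma(f(X),Y)-\ell_\gamma(g(X),Y))^2 .$$
Write $\|h\|_{\mathcal D}^2=\mathbb E\,h(X,Y)^2$, and $\|h\|_T^2$ for the average of $h^2$ over a sample $T$. Since $\ell_\gamma$ is $(1/\gamma)$-Lipschitz,
$$C_\gamma(f,g)^2\le Q_\gamma(f,g)\le\|f-g\|_{\mathcal D}^2/\gamma^2.\tag{1}$$
An algorithm $T\mapsto f_T$ is *$\beta$-stable* if replacing one training example changes $f_T(x)$ by at most $\beta$, for all $T$ and $x$.

## 2 Stabilized Training

### 2.1 The Base Regressor

Let $\mathcal F$ be a separable reproducing kernel Hilbert space with $k(x,x)\le\kappa^2$, and let $\lambda>0$. Given a sample $T$ of size $m$ and a *target* $\tau(x,y)$ with $\|\tau\|_{\mathcal D}<\infty$, kernel ridge regression returns
$$f_T=\arg\min_{g\in\mathcal F}\ \|g-\tau\|_T^2+\lambda\|g\|_k^2.\tag{2}$$
Ordinary training has $\tau(x,y)=y$. We set
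$$\rho=\frac{\kappa^2}{m\lambda},\qquad R=\mathbb E_{T\sim\mathcal D^m}\|f_T-\tau\|_T^2,$$
so $R$ is the expected training error.

### 2.2 The RCP Markov Chain

The Regress to Corrected Prediction (RCP) operator of [1] has two parameters, which we take as $\alpha\in[0,1)$ and $\epsilon\in[0,1]$. Let
$$\psi(u)=\begin{cases}\alpha u+1-\alpha&\text{if }u\ge0,\\ \epsilon&\text{if }u<0.\end{cases}$$
Let $T_1,T_2,\ldots\sim\mathcal D^m$ be independent of each other and of an initial model $F_0\in\mathcal F$. The *RCP chain* defines $F_t$ by (2), with sample $T_t$ and target
$$\tau_t(x,y)=y\,\psi\big(yF_{t-1}(x)\big).$$
We write $R_t=\mathbb E\|F_t-\tau_t\|_{T_t}^2$. The choice $(\alpha,\epsilon)=(0,1)$ is retraining without stabilization.

## 3 Theoretical Results

We first treat independent training sets $T,T'\sim\mathcal D^m$, and then the chain. All proofs are in the appendix.

Let $S_m$ be the difference of two independent $\mathrm{Bin}(m,1/2)$ variables. De Moivre's formula for the mean deviation gives
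$$c_m:=\mathbb E|S_m|=m\binom{2m}{m}4^{-m},\qquad \sqrt m/2\le c_m\le\sqrt{m/\pi}.$$

**Theorem 1** (Extremal Churn). *For every $\beta$-stable algorithm and every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\varphi\big(C_\gamma(f_T,f_{T'})\big)\le\mathbb E\,\varphi\big(\beta|S_m|/\gamma\big).\tag{3}$$
*In particular, $\mathbb E\,C_\gamma(f_T,f_{T'})\le c_m\beta/\gamma$. Conversely, for all $m,\beta,\gamma$, some distribution and some symmetric $\beta$-stable algorithm satisfy*
$$\mathbb E\,C_\gamma(f_T,f_{T'})\ge\frac\beta\gamma\Big(c_m-\frac{2m\beta}{\gamma}e^{-\gamma^2/(2m\beta^2)}\Big).\tag{4}$$
*If $m\beta\le\gamma$, the smooth churn of this example has exactly the law of $\beta|S_m|/\gamma$.*

This improves the bound $\beta\sqrt{\pi m}/\gamma$ of [1, Theorem 1] by a factor of at least $\pi$. By (4), the new bound is asymptotically exact whenever it tends to zero. The comparison (3) also controls all higher moments, and the tails.

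**Theorem 2** (Tails of Churn). *For every $\beta$-stable algorithm, every integer $1\le j\le m$ and every $s>0$,*
$$\Pr\{C_\gamma(f_T,f_{T'})\ge j\beta/\gamma\}\le e\Pr\{|S_m|\ge j\},\qquad \Pr\{C_\gamma(f_T,f_{T'})\ge s\}\le2e^{-s^2\gamma^2/(m\beta^2)}.$$

When $m\beta\le\gamma$, the first bound is optimal up to the factor $e$. The second removes the offset $\beta\sqrt{\pi m}/\gamma$ from [1, Theorem 2].

**Theorem 3** (Optimal Squared Churn). *For kernel ridge regression with any target,*
$$\mathbb E\,Q_\gamma(f_T,f_{T'})\le\frac{2R}{\gamma^2}\min\Big\{m\rho^2,\ \frac\rho4+16\rho^2\Big\}.\tag{5}$$
*For all $m,\lambda,\kappa,\gamma$ there is an example with $R>0$ in which the left side is at least an absolute positive constant times the right side. The ratio of the two sides in this example tends to $1$ as $\rho\to0$ and $m\rho\to\infty$.*

The first entry of the minimum is [1, Theorem 3]. For $\lambda=\kappa^2/\sqrt m$ it gives $2R/\gamma^2$, whereas (5) gives $(1+o(1))R/(2\gamma^2\sqrt m)$.

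We now turn to the chain. Put $\Delta_t=\mathbb E\|F_t-F_{t-1}\|_{\mathcal D}^2$. By (1), the expected squared churn at step $t$ is at most $\Delta_t/\gamma^2$.

**Theorem 4** (Churn Along the Chain). *Suppose that $\alpha+\epsilon\le1$ and that $H:=1-\alpha+\mathbb E[\|F_0\|_{\mathcal D}^2+\lambda\|F_0\|_k^2]$ is finite. Let $K\ge1$.*

*(a) For all $m$ and $\lambda$,*
$$\frac1K\sum_{t=1}^K\Delta_t\le8\rho(1+2\rho)\,\frac1K\sum_{t=1}^KR_t+\frac{4H}K.$$

*(b) If $8\rho^2\le1-\alpha$, then*
$$\frac1K\sum_{t=1}^K\Delta_t\le28(1-\alpha)\frac{\kappa^2}{m\lambda}+\frac{14H}K.$$

*(c) If $8\rho^2\le1-\alpha$ and $\alpha+\epsilon=1$, then $\Delta_t$ converges, and for every $t\ge1$,*
$$\sqrt{\Delta_t}\le\sqrt{28(1-\alpha)\rho}+\frac{6\sqrt H}{1-\alpha}\Big(1-\frac{3(1-\alpha)}4\Big)^{t-1}.$$

The corresponding estimate in [1, Eq. (11)] treats consecutive models as independent and assumes stationarity. It scales as $1/(m\lambda^2)$ and contains an uncontrolled term from misclassified examples. Part (b) needs neither assumption, and its leading term does not depend on the distribution. If the chain is stationary, letting $K\to\infty$ shows that (a) and (b) hold at each step without the $H/K$ terms.

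**On the Condition $\alpha+\epsilon\le1$:** This is exactly the condition for $\psi$ to be nondecreasing. An RCP step is then a sampled step of the concave-convex procedure [14] for one fixed loss function. Each change in the model is paid for either by a decrease in that loss or by sampling error. Both settings tabulated in [1], $(0.5,0.5)$ and $(0.7,0.1)$, satisfy the condition.

**On Scope:** As in the theory of [1], the features are fixed and examples are drawn i.i.d. The upper bounds concern smooth and squared churn. They make no claim about accuracy, which RCP can harm [11]. We do not know whether (b) and (c) need the condition $8\rho^2\le1-\alpha$.

## 4 Worst-Case Examples

**Theorem 5** (Limits of Stabilization).

*(a) Suppose $\omega:=\alpha+\epsilon-1>0$, and let $n=\lceil2\ln(1/\omega)\rceil+1$. Take a single input with $k(x,x)=\kappa^2$, uniformly random labels, and $|F_0|\le1$. For each $t>n$, with probability at least $1-m^{-1/2}-2(n+1)e^{-m\omega^2/288}$,*
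$$C(F_t,F_{t-1})=1\quad\text{and}\quad C_\gamma(F_t,F_{t-1})\ge\frac12\min\Big\{1,\frac{\omega\kappa^2}{8\gamma(\kappa^2+\lambda)}\Big\}.$$

*(b) Suppose $\alpha+\epsilon=1$, $\rho\le1$ and $\lambda\le(1-\alpha)\kappa^2/16$. For some kernel and distribution, the chain started at $F_0=0$ satisfies*
$$\liminf_{t\to\infty}\mathbb E\,Q_1(F_t,F_{t-1})\ge(1-\alpha)\rho/15000.$$

In (a), with large samples, the model reverses its prediction at almost every release. Together with Theorem 4(b), this gives a dichotomy. Fix $\lambda,\kappa,\gamma$. Then the worst-case long-run average of expected smooth churn tends to zero as $m\to\infty$ if and only if $\alpha+\epsilon\le1$.

Where the hypotheses of Theorems 4(c) and 5(b) both hold, the worst-case long-run squared churn at $\gamma=1$ has exact order $(1-\alpha)\kappa^2/(m\lambda)$. The case $\alpha=0$ is unstabilized retraining, so the gain from stabilization is of order $1-\alpha$.

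## References

[1] Q. Cormier, M. Milani Fard, K. Canini, M. R. Gupta. Launch and iterate: Reducing prediction churn. *NIPS*, 2016.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[4] G. J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *JASA*, 1962.

[5] V. Bentkus. On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.*, 2007.

[6] I. Pinelis. On normal domination of (super)martingales. *Electron. J. Probab.*, 2006.

[7] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

[8] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[9] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.

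[10] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

[11] H. Jiang, H. Narasimhan, D. Bahri, A. Cotter, A. Rostamizadeh. Churn reduction via distillation. *ICLR*, 2022.

[12] H. Mobahi, M. Farajtabar, P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.

[13] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[14] A. L. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.

# Appendix

## A Proof of Theorem 1

**Lemma 1.** *Let $Z=(Z_1,\ldots,Z_m)$ have independent coordinates, and let $Z'$ be an independent copy. Suppose the real function $G$ changes by at most $1$ when one argument is changed. Then, for every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\varphi(G(Z)-G(Z'))\le\mathbb E\,\varphi(S_m).$$

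*Proof.* We have $G=\int_0^1\lfloor G+u\rfloor\,du$, and each $\lfloor G+u\rfloor$ satisfies the hypothesis. By Jensen's inequality we may assume that $G$ is integer-valued. Only the values of $\varphi$ at integers then matter, so we may also assume that $\varphi$ is affine between consecutive integers. Define the convex function
$$\bar\varphi(v)=\tfrac14\varphi(v-1)+\tfrac12\varphi(v)+\tfrac14\varphi(v+1).$$

We claim that if $V,V'$ are independent and each is supported on two consecutive integers, then
$$\mathbb E\,\varphi(V-V')\le\bar\varphi(\mathbb EV-\mathbb EV').\tag{6}$$
After an integer shift and possibly a reflection of $\varphi$, we may take $V,V'$ to be Bernoulli with means $p\ge p'$. Put $s=p-p'$. Affine functions give equality in (6). Subtracting one, we may assume $\varphi=0$ on $[0,1]$, and then $\varphi\ge0$ by convexity. Since $(1-p)+p'=1-s$,
$$\mathbb E\,\varphi(V-V')=(1-p)p'\varphi(-1)\le\frac{(1-s)^2}4\varphi(-1)\le\frac{1-s}4\varphi(-1)=\frac{\varphi(s-1)}4\le\bar\varphi(s).$$
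This proves (6).

Now induct on $m$, the case $m=0$ being trivial. Write $Z=(Z_1,W)$ and $Z'=(Z_1',W')$. Given $W,W'$, the claim applies to $V=G(Z_1,W)$ and $V'=G(Z_1',W')$. Since $Z_1$ and $Z_1'$ have the same law,
$$\begin{aligned}\mathbb E\,\varphi(G(Z)-G(Z'))&\le\mathbb E\,\bar\varphi\big(\mathbb E_{Z_1}[G(Z_1,W)-G(Z_1,W')]\big)\\&\le\mathbb E\,\bar\varphi\big(G(Z_1,W)-G(Z_1,W')\big)\\&\le\mathbb E\,\bar\varphi(S_{m-1})=\mathbb E\,\varphi(S_m).\end{aligned}$$
The second line is Jensen's inequality. The third is the induction hypothesis, applied given $Z_1$. $\square$

*Proof of Theorem 1.* By Jensen's inequality,
$$\varphi(C_\gamma(f_T,f_{T'}))\le\mathbb E_{X,Y}\,\varphi\big(|\ell_\gamma(f_T(X),Y)-\ell_\gamma(f_{T'}(X),Y)|\big).$$
For each $(x,y)$, apply Lemma 1 to $G(T)=(\gamma/\beta)\ell_\gamma(f_T(x),y)$ and the convex function $v\mapsto\varphi(\beta|v|/\gamma)$. This gives (3).

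For the converse, let $X=Y$ be uniform on $\{-1,1\}$. Let $B$ count the positive labels in $T$, and set $f_T(x)=x\,(\gamma/2+\beta(B-m/2))$. This algorithm is symmetric and $\beta$-stable. Its smooth churn is
$$\frac\beta\gamma\,\big|\operatorname{clip}(B-m/2)-\operatorname{clip}(B'-m/2)\big|,$$
where clipping is to $[-\gamma/(2\beta),\gamma/(2\beta)]$. If $m\beta\le\gamma$, clipping has no effect. In general, by Hoeffding's inequality, it lowers $\mathbb E|B-B'|=c_m$ by at most
$$2\,\mathbb E\Big(|B-m/2|-\frac{\gamma}{2\beta}\Big)_+\le4\int_{\gamma/(2\beta)}^\infty e^{-2u^2/m}\,du\le\frac{2m\beta}\gamma e^{-\gamma^2/(2m\beta^2)}.\qquad\square$$

## B Proof of Theorem 2

*Proof.* We use the standard passage from convex comparison to log-concave tails; see [6, Theorem 1.2]. Let $A=\gamma C_\gamma(f_T,f_{T'})/\beta$, and let $q_i=2\Pr\{S_m\ge i\}$ for $i\in\mathbb Z$. Since $S_m+m$ is binomial, the sequence $q_i$ is log-concave. With $h=\ln(q_{j-1}/q_j)>0$, it follows that $q_i\le q_je^{-h(i-j)}$ for all $i$. Hence, for every real $u$,
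$$\Pr\{|S_m|\ge u\}\le q_{\lceil u\rceil}\le q_je^{-h(u-j)}.$$
Put $b=j-1/h$. Markov's inequality and (3) give
$$\Pr\{A\ge j\}\le h\,\mathbb E(A-b)_+\le h\,\mathbb E(|S_m|-b)_+\le h\int_b^\infty q_je^{-h(u-j)}du=e\,q_j,$$
and $q_j=\Pr\{|S_m|\ge j\}$.

For the second bound, (3) gives $\mathbb Ee^{hA}\le2\cosh(h/2)^{2m}\le2e^{mh^2/4}$ for every $h>0$. Apply Markov's inequality with $h=2s\gamma/(m\beta)$. $\square$

## C Proof of Theorem 3

As in [7, 8], we add a test example to the sample and use exchangeability. Draw $z_0,\ldots,z_m$ independently from $\mathcal D$. Put $\mu=m\lambda$, $k_i=k(x_i,\cdot)$, and
$$A=\mu I+\sum_{i=0}^mk_i\otimes k_i,\qquad g=A^{-1}\sum_{i=0}^m\tau(z_i)k_i.$$
Superscripts list indices omitted from both sums, with $\mu$ unchanged. Thus $f_T=g^0$ for $T=(z_1,\ldots,z_m)$. For $i\ne j$, define
$$s_i=\tau(z_i)-g(x_i),\qquad r_i^j=\tau(z_i)-g^j(x_i),\qquad w_{ij}=\langle k_i,(A^{ij})^{-1}k_j\rangle.$$
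The residuals are square integrable, by comparison with the zero model. We have $\mathbb E(r_i^j)^2=R$, $w_{ij}=w_{ji}$ and $|w_{ij}|\le\rho$. Subtracting normal equations gives
$$g^j-g^{ij}=r_i^j\,(A^{ij})^{-1}k_i,\qquad g-g^j=s_j\,(A^j)^{-1}k_j.\tag{7}$$
All the inverses have norm at most $1/\mu$. So for every $x$, as in [1, Lemma 1],
$$|g^j(x)-g^{ij}(x)|\le\rho|r_i^j|,\qquad|g(x)-g^j(x)|\le\rho|s_j|.\tag{8}$$

**Lemma 2.** *For every fixed $h$ with $\|h\|_{\mathcal D}<\infty$,*
$$\big(\mathbb E\|f_T-h\|_{\mathcal D}^2\big)^{1/2}\le\big(\mathbb E\|f_T-h\|_T^2\big)^{1/2}+2\rho\sqrt R.$$

*Proof.* The left side is the $L^2$ norm of $g^0(x_0)-h(z_0)$. By exchangeability, the first term on the right is the $L^2$ norm of $g^1(x_0)-h(z_0)$. Comparing both models with $g^{01}$ in (8) gives $|g^0(x_0)-g^1(x_0)|\le\rho(|r_1^0|+|r_0^1|)$. Apply Minkowski's inequality. $\square$

*Proof of the upper bound.* Let $V=\mathbb E_X\operatorname{Var}_T f_T(X)$. By (1), $\mathbb EQ_\gamma\le2V/\gamma^2$.

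The Efron–Stein inequality [3, Theorem 3.1] states that a square-integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$, whenever $G_i$ does not depend on the $i$th variable. With (7) and exchangeability, it gives
$$V\le m\,\mathbb E(r_1^0w_{10})^2=\frac1{m+1}\,\mathbb E\sum_{i\ne j}(r_i^jw_{ij})^2,\tag{9}$$
where the sum is over ordered pairs. In particular, $V\le m\rho^2R$.

Lemma 2 with $h=\tau$ gives $V\le\mathbb E\|f_T-\tau\|_{\mathcal D}^2\le(1+2\rho)^2R$. For $\rho\ge1/2$ this is at most $16\rho^2R$.

Now let $\rho<1/2$. By the Sherman–Morrison formula,
$$(A^{ij})^{-1}k_j=\big(1+\langle k_j,(A^{ij})^{-1}k_j\rangle\big)(A^i)^{-1}k_j.$$
Therefore, for each $i$,
$$\sum_{j:\,j\ne i}w_{ij}^2\le(1+\rho)^2\big\langle k_i,(A^i)^{-1}(A^i-\mu I)(A^i)^{-1}k_i\big\rangle\le(1+\rho)^2\frac\rho4,\tag{10}$$
since $u/(u+\mu)^2\le1/(4\mu)$ for $u\ge0$.

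By (8), $|r_i^j-s_i|\le\rho|s_j|$. Taking $L^2$ norms gives $(\mathbb Es_i^2)^{1/2}\le\sqrt R/(1-\rho)$. Next insert $|r_i^j|\le|s_i|+\rho|s_j|$ in (9). Minkowski's inequality, the symmetry of $w$, and (10) yield
$$V\le\frac{(1+\rho)^2}{m+1}\,\mathbb E\sum_{i\ne j}s_i^2w_{ij}^2\le\frac\rho4\cdot\frac{(1+\rho)^4}{(1-\rho)^2}\,R.$$
The function $(1+\rho)^4/(1-\rho)^2$ is convex on $[0,1/2]$, with endpoint values $1$ and $81/4$. It is therefore at most $1+40\rho$ there, and $V\le(\rho/4+10\rho^2)R$. $\square$

*Proof of the lower bound.* Let $X$ be uniform on $d\ge2$ points, with $Y=1$, $k(x,x')=\kappa^2\mathbb 1_{x=x'}$ and $\tau=\min\{1,\gamma\}\,y$. Put $\nu=1/\rho$. If $x$ occurs $n$ times in $T$, then $f_T(x)=\min\{1,\gamma\}\,n/(n+\nu)$. This lies in $[0,\gamma]$, so $\mathbb EQ_\gamma=2V/\gamma^2$. The ratio $V/R$ does not depend on the scale of $\tau$, so we compute it for $\tau=1$.

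Let $p=1/d$, $n\sim\mathrm{Bin}(m,p)$ and $n'\sim\mathrm{Bin}(m-1,p)$. For any function $h$,
$$\operatorname{Cov}(h(n),n)=mp(1-p)\,\mathbb E[h(n'+1)-h(n')].$$
Cauchy–Schwarz for $V$, and direct calculation for $R$, give
$$V\ge mp(1-p)\Big(\mathbb E\frac{\nu}{(n'+\nu)(n'+1+\nu)}\Big)^2,\qquad R=\mathbb E\frac{\nu^2}{(n'+1+\nu)^2}.\tag{11}$$

If $\rho\ge1$, take $d=2m$. Then $mp(1-p)\ge1/4$, $\Pr\{n'=0\}\ge1/2$ and $R\le\nu^2/(1+\nu)^2$. Hence $V/R\ge\rho^2/16$.

If $\rho<1$, take $d=\max\{2,\lceil m\rho\rceil\}$. Then $\mathbb En'\le\nu$, so by Jensen's inequality the first expectation in (11) is at least $\rho/6$. Since $R\le1$ and $d\le2\max\{1,m\rho\}$, we get $V/R\ge\min\{m\rho^2,\rho\}/144$. Both cases match (5) up to an absolute constant.

Finally, let $\rho\to0$ and $m\rho\to\infty$. Then $mp(1-p)/\nu\to1$, and $n'/\nu\to1$ in probability. Bounded convergence in (11) gives $R\to1/4$ and $V\ge(1-o(1))\rho/16$. Thus $V/R\ge(1-o(1))\rho/4$. $\square$

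## D Proof of Theorem 4

Put $a=1-\alpha$, so that $\epsilon\le a$. Define
$$U_t(g)=\|g-\tau_t\|_{\mathcal D}^2+\lambda\|g\|_k^2,\qquad\hat U_t(g)=\|g-\tau_t\|_{T_t}^2+\lambda\|g\|_k^2.$$
Since $F_t$ minimizes the quadratic $\hat U_t$, every $g\in\mathcal F$ satisfies
$$\hat U_t(g)-\hat U_t(F_t)\ge\|g-F_t\|_{T_t}^2.\tag{12}$$
Also, by convexity of the square for $u\ge0$ and by $\epsilon^2\le a$ for $u<0$,
$$\psi(u)^2\le\alpha u^2+a.\tag{13}$$
Since $\lambda\|F_t\|_k^2\le\|\tau_t\|_{T_t}^2$, induction shows that all expectations below are finite.

Given $F_{t-1}$, the target $\tau_t$ is fixed and $T_t\sim\mathcal D^m$. So Lemma 2 applies conditionally, for any $h$ determined by $F_{t-1}$. By Minkowski's inequality it then holds unconditionally, with $R_t$ in place of $R$.

*Proof of (a).* Since $\psi$ is nondecreasing, $\Psi(u)=\int_0^u\psi$ is convex and has $\psi(u)$ as a subgradient at $u$. Define
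$$L(u)=u^2-2\Psi(u)+a=\begin{cases}a(1-u)^2&\text{if }u\ge0,\\u^2-2\epsilon u+a&\text{if }u<0,\end{cases}$$
and $J(g)=\mathbb E_{X,Y}L(Yg(X))+\lambda\|g\|_k^2$. We have $0\le L(u)\le2u^2+2a$, so $J\ge0$ and $\mathbb EJ(F_0)\le2H$.

The subgradient inequality gives
$$L(v)-L(u)\le(v-\psi(u))^2-(u-\psi(u))^2.$$
Take $u=YF_{t-1}(X)$ and $v=YF_t(X)$, and integrate over $(X,Y)$:
$$J(F_t)-J(F_{t-1})\le U_t(F_t)-U_t(F_{t-1}).\tag{14}$$
By independence, $\mathbb EU_t(F_{t-1})=\mathbb E\hat U_t(F_{t-1})$. Lemma 2 with $h=\tau_t$ gives
$$\mathbb E[U_t(F_t)-\hat U_t(F_t)]\le\big((1+2\rho)^2-1\big)R_t=4\rho(1+\rho)R_t.$$
Combining these two facts with (14), and with (12) at $g=F_{t-1}$, we obtain
$$\mathbb E\|F_t-F_{t-1}\|_{T_t}^2\le\mathbb E[J(F_{t-1})-J(F_t)]+4\rho(1+\rho)R_t.$$
Lemma 2 with $h=F_{t-1}$ gives $\Delta_t\le2\,\mathbb E\|F_t-F_{t-1}\|_{T_t}^2+8\rho^2R_t$. Hence
$$\Delta_t\le2\,\mathbb E[J(F_{t-1})-J(F_t)]+8\rho(1+2\rho)R_t.$$
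Summing over $t$ proves (a). $\square$

*Proof of (b).* Let $N_t=\mathbb E\|F_t\|_{\mathcal D}^2$ and $\hat N_t=\mathbb E\|F_t\|_{T_t}^2$. By (12) at $g=0$, and by (13),
$$\hat N_t+R_t\le\mathbb E\|\tau_t\|_{\mathcal D}^2\le\alpha N_{t-1}+a.$$
Lemma 2 with $h=0$, and the inequality $\alpha(u+v)^2\le u^2+(\alpha/a)v^2$, give
$$\alpha N_t\le\hat N_t+\frac{4\alpha\rho^2}aR_t\le\hat N_t+\frac{R_t}2.$$
Thus $\alpha N_t+R_t/2\le\alpha N_{t-1}+a$. Summing yields $\frac1K\sum_{t\le K}R_t\le2a+2H/K$. Insert this in (a). Since $\rho\le8^{-1/2}$, we have $8(1+2\rho)\le14$ and $28\rho+4\le14$, which proves (b). $\square$

*Proof of (c).* For any fixed target $\tau$, the analogue of (12) at $g=0$ gives $\mathbb E\|f_T\|_T^2+R\le\|\tau\|_{\mathcal D}^2$. Lemma 2 with $h=0$ and Cauchy–Schwarz then give
$$\mathbb E\|f_T\|_{\mathcal D}^2\le(1+4\rho^2)\|\tau\|_{\mathcal D}^2.\tag{15}$$

Let $F_0'$ have the law of $F_1$ and be independent of $F_0,T_1,T_2,\ldots$. Run a second chain from $F_0'$ on the same samples $T_t$. Then $(F_{t-1}',F_t')$ has the law of $(F_t,F_{t+1})$. Put $\delta_t^2=\mathbb E\|F_t-F_t'\|_{\mathcal D}^2$.

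When $\epsilon=a$, the function $\psi(u)=a+\alpha u_+$ is $\alpha$-Lipschitz. The estimator (2) is linear in its target. Applying (15) conditionally to the difference of the two targets gives $\delta_t\le\alpha\sqrt{1+4\rho^2}\,\delta_{t-1}$, and
$$\alpha\sqrt{1+4\rho^2}\le(1-a)(1+a/4)\le q:=1-3a/4.$$
By (13) and (15), $N_1\le3H/2$. Hence $\delta_0\le\sqrt{N_0}+\sqrt{N_1}\le\frac94\sqrt H$. The triangle inequality now gives
$$\big|\sqrt{\Delta_{t+1}}-\sqrt{\Delta_t}\big|\le\delta_t+\delta_{t-1}\le\tfrac92\sqrt H\,q^{t-1}.$$
So $\Delta_t$ has a limit $\Delta_\infty$, and $|\sqrt{\Delta_t}-\sqrt{\Delta_\infty}|\le6\sqrt H\,q^{t-1}/a$. Part (b) shows that $\Delta_\infty\le28a\rho$. $\square$

## E Proof of Theorem 5

*Proof of (a).* Models are now real numbers, and $F_t$ is $c=\kappa^2/(\kappa^2+\lambda)$ times the sample mean of the targets. By induction, all models and targets lie in $[-1,1]$. Given $F_{t-1}=f$, the targets are i.i.d. with mean
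$$\tfrac12(\psi(f)-\psi(-f))=\tfrac12\operatorname{sgn}(f)(\alpha|f|-\omega),$$
where $\operatorname{sgn}0=0$. Call a step *good* if its sample mean is within $\omega/12$ of this value. By Hoeffding's inequality, a step fails to be good with probability at most $2e^{-m\omega^2/288}$.

A good step $s$ satisfies $|F_s|\le\frac7{12}\max\{|F_{s-1}|,\omega\}$. Suppose that steps $t-n,\ldots,t$ are all good. Since $(7/12)^{n-1}\le\omega$, we have $|F_{t-1}|\le7\omega/12$. If also $F_{t-1}\ne0$, then
$$\operatorname{sgn}(F_{t-1})\,F_t\le c\Big(\frac{7\omega/12-\omega}2+\frac\omega{12}\Big)=-\frac{c\omega}8.$$
So the two models have opposite signs. On the test label $\operatorname{sgn}F_t$, which has probability $1/2$, their losses differ by at least $\min\{1,c\omega/(8\gamma)\}$.

It remains to bound $\Pr\{F_{t-1}=0\}$. Given $F_{t-2}$, the model $F_{t-1}$ is strictly increasing in the number of positive labels, because $\psi(f)+\psi(-f)\ge1-\alpha>0$. That number is $\mathrm{Bin}(m,1/2)$, whose atoms have mass at most $m^{-1/2}$. A union bound completes the proof. $\square$

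*Proof of (b).* Put $a=1-\alpha$, $\eta=a/4$, $\nu=2/\rho$ and $d=\lceil m\rho\rceil$. Since $m\rho=\kappa^2/\lambda\ge16/a$, we have $d\le2m\rho$. Let $X$ be uniform on $d$ points, and let $Y$ be independent of $X$ with $\Pr\{Y=-1\}=\eta$. Take
$$k(x,x')=\tfrac{\kappa^2}2(1+\mathbb 1_{x=x'}).$$

*The regression weights.* Let $n_x$ count the occurrences of $x$ in a sample with targets $\theta_1,\ldots,\theta_m$. The fitted model is $b+c_x$, where $(b,c)$ minimizes $\sum_i(\theta_i-b-c_{x_i})^2+\nu(b^2+\sum_xc_x^2)$. The normal equations give
$$f_T(x)=\frac{\sum_{i:x_i=x}\theta_i+\nu b}{n_x+\nu},\qquad b=\frac1{1+\Lambda}\sum_i\frac{\theta_i}{n_{x_i}+\nu},\qquad\Lambda=\sum_i\frac1{n_{x_i}+\nu}.$$
So $f_T(x)=\sum_iw_i(x)\theta_i$, where the weights depend only on the inputs and satisfy
$$w_i(x)\ge\frac{\mathbb 1_{x_i=x}}{n_x+\nu},\qquad\frac\Lambda{1+\Lambda}\le\sum_iw_i(x)\le1.$$
Since $a\le\psi\le1$ on $[-1,1]$, induction gives $|F_t|\le1$.

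Let $\sigma=\mathbb E\sum_iw_i(X)$ and $v=\mathbb E\sum_iw_i(X)^2$. We have $\mathbb E[n_{x_1}+\nu]\le1+m/d+\nu\le4/\rho$. Cauchy–Schwarz gives $1/\Lambda\le m^{-2}\sum_i(n_{x_i}+\nu)$. Together with Jensen's inequality, these yield
$$1-\sigma\le\frac4{m\rho}\le\frac a4,\qquad v\ge\frac md\,\mathbb E(n_{x_1}+\nu)^{-2}\ge\frac\rho{32}.$$
By symmetry among the $d$ points, every fixed function $h$ satisfies
$$\mathbb E\sum_iw_i(X)h(x_i)=\sigma\,\mathbb Eh(X),\qquad\mathbb E\sum_iw_i(X)^2h(x_i)=v\,\mathbb Eh(X).\tag{16}$$

*The mean prediction.* Let $M_t=\mathbb EF_t(X)$. At a point where $F_{t-1}=f$, the expected target is
$$(1-\eta)\psi(f)-\eta\psi(-f)\ge a/2+\alpha(1-\eta)f.$$
By (16), $M_t\ge\sigma\big(a/2+\alpha(1-\eta)M_{t-1}\big)$. Hence $M_t\ge0$, and
$$\liminf_tM_t\ge\frac{\sigma a/2}{1-\sigma\alpha(1-\eta)}\ge\frac{3a/8}{a/4+a+a/4}=\frac14.$$

*The churn.* Condition on $F_{t-1}$, on the inputs of $T_t$, and on the test input $X$. Then $Z:=F_t(X)=\sum_iw_i\theta_i$, with independent targets $\theta_i$. Let $Z_{-i}=Z-w_i\theta_i$. Since $\theta_j\ge a-2\cdot\mathbb 1_{y_j=-1}$, Markov's inequality gives $\Pr\{Z_{-i}<0\}\le2\eta/a=1/2$.

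Changing $y_i$ from $-1$ to $1$ never decreases $Z_+$. When $Z_{-i}\ge0$, it increases $Z_+$ by at least $w_i\psi(F_{t-1}(x_i))$. Bessel's inequality for the centered labels therefore gives
$$\operatorname{Var}(Z_+)\ge\eta(1-\eta)\sum_i\big(\mathbb E[Z_+\mid y_i=1]-\mathbb E[Z_+\mid y_i=-1]\big)^2\ge\frac{3a}{64}\sum_iw_i^2\,\psi(F_{t-1}(x_i))^2.$$

The test label equals $1$ with probability at least $3/4$. In that case the new loss is $1-Z_+$, while the old loss is fixed by the conditioning. So the conditional squared churn is at least $\frac34\operatorname{Var}(Z_+)$. Take expectations, using (16) and $\psi(f)\ge f$ on $[-1,1]$:
$$\mathbb E\,Q_1(F_t,F_{t-1})\ge\frac34\cdot\frac{3a}{64}\cdot\frac\rho{32}\cdot M_{t-1}^2.$$
The lower limit of the right side is at least $9a\rho/131072>a\rho/15000$. $\square$
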